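\documentclass[12pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\PCSP}{\mathrm{PCSP}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cell}{\operatorname{cell}}

\title[A Promise CSP with only P-hard sandwiches]{A Promise CSP in NC whose sandwiches are all P-hard}
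\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The standard way to solve a Promise Constraint Satisfaction Problem $\PCSP(\A,\B)$ is to solve $\CSP(\C)$ for a possibly infinite sandwich $\A\to\C\to\B$. We construct finite $\A,\B$ such that $\PCSP(\A,\B)$ is in $\NC^2$, while $\CSP(\C)$ is $\PP$-hard for every sandwich $\C$, finite or infinite. So, unless $\NC=\PP$, a $\PCSP$ can be strictly easier than every $\CSP$ that it sandwiches.

The same construction gives a tractable $\PCSP$ with no tractable $\omega$-categorical sandwich, assuming two average-case hardness hypotheses about linear systems over finite fields. We leave open whether every tractable $\PCSP$ has some tractable sandwich, but show that this is equivalent to a uniform statement about infinite families of $\PCSP$s.
\end{abstract}

\maketitle

\section{Introduction}

Fix relational structures $\A,\B$ over a common finite signature with a homomorphism $\A\to\B$. The Promise Constraint Satisfaction Problem of Brakensiek and Guruswami~\cite{BG1} for the template $(\A,\B)$ is the following.
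\begin{center}
\begin{tabular}{ll}
\multicolumn{2}{l}{$\PCSP(\A,\B)$}\\
Input: & a finite structure $\X$ over the same signature\\
Output: & yes, if $\X\to\A$; no, if $\X\not\to\B$
\end{tabular}
\end{center}
Either answer is allowed on the remaining inputs. The \emph{search version} asks for a homomorphism $\X\to\B$, given that $\X\to\A$. The ordinary Constraint Satisfaction Problem is $\CSP(\A):=\PCSP(\A,\A)$. A problem is \emph{tractable} if it can be solved in polynomial time.

A \emph{sandwich} for $(\A,\B)$ is a structure $\C$ with $\A\to\C\to\B$. Any algorithm for $\CSP(\C)$ then solves $\PCSP(\A,\B)$. The known algorithms for promise problems can be described in this way, as long as $\C$ is allowed to be infinite~\cite{BG2,KO}.

Several results show that sandwiches of a restricted kind do not suffice, assuming $\PP\neq\NP$. Deng, El Sai, Manders, Mayr, Nakkirt and Sparks~\cite{DEMMNS} found a Boolean template whose smallest tractable sandwich has three elements. Kazda, Mayr and Zhuk~\cite{KMZ} made this size arbitrarily large. Barto~\cite{Ba} gave a template whose tractable sandwiches are all infinite. Further templates of that kind, which have tractable $\omega$-categorical sandwiches, were constructed by Mottet~\cite{Mo} and by Pinsker, Rydval, Sch\"obi, Spiess and Winkler~\cite{PRSSW}. In each of these examples, the algorithm comes from a sandwich outside the restricted class.

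Deng et al.\ ask which templates have a tractable sandwich, and they caution that a template without one might still be easy. Krokhin and Opr\v{s}al~\cite{KO} record as open whether every tractable $\PCSP$ has a tractable sandwich, and whether that sandwich can be chosen with good properties. Behind both lies the following {\bf question}:
\begin{quote}
For finite $\A,\B$, can $\PCSP(\A,\B)$ be easier than $\CSP(\C)$ for every sandwich $\C$?
\end{quote}
We show that it can, unless $\NC=\PP$. Our main result, Theorem~\ref{thm:main}, gives finite $\A,\B$ such that
\begin{quote}
$\PCSP(\A,\B)$ and its search version are in $\NC^2$, but $\CSP(\C)$ is $\PP$-hard for every sandwich $\C$.
\end{quote}
No restriction is placed on $\C$, and this statement needs no complexity assumption. To our knowledge, no separation of a finite template from all of its sandwiches was known.

The separation lies within polynomial time, so it does not settle whether every tractable $\PCSP$ has a tractable sandwich. We prove two results on that question. In Section~\ref{sec:omega} we give a tractable $\PCSP$ that has no tractable $\omega$-categorical sandwich, provided that two average-case hypotheses stated there hold. In Section~\ref{sec:uniform} we show that a positive answer would imply a uniform version of itself. For example, for every finite $\HH$ a single tractable $\CSP$ would solve all $\PCSP(\HH,\B)$ that have a finite sandwich with a Maltsev polymorphism.

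All of this follows from one construction, given in Section~\ref{sec:combine}. It combines infinitely many tests into one finite template. An algorithm for the $\PCSP$ only has to run the first few tests, and their number grows as slowly as we like with the size of the input. A sandwich cannot adapt to the input size in this way, because accepting a structure commits it to accepting all larger structures that map to it. We show that a sandwich must enforce all tests at once or be $\NP$-hard.

Two ideas come from earlier work. Larrauri~\cite{La} interpreted grids in the solutions of linear relaxations and encoded Turing machines on these grids in finite templates, in order to prove undecidability and hardness of rounding. We use a variant in which the grid is indexed by binary orders of magnitude. The stabilization argument in Lemma~\ref{lem:decode} is in the spirit of the combinatorial gap theorem of Barto and Kozik~\cite{BK}. We need neither that theorem nor the PCP theorem.

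Throughout, structures are nonempty, signatures are finite, and hardness refers to logspace many-one reductions.

\section{Combining sandwiches}\label{sec:combine}

A \emph{pp-power} of $\C$ is a structure $\D$ on some $C^s$ whose relations are definable in $\C$ by existentially quantified conjunctions of atomic formulas. In this case $\CSP(\D)$ reduces to $\CSP(\C)$ in logspace, by replacing each constraint with its definition. Moreover, every automorphism of $\C$ acts coordinatewise as an automorphism of $\D$.

\begin{theorem}\label{thm:combine}
Let $\HH$ be a finite structure with a single relation. Let $\T_1,\T_2,\dots$ be a computable sequence of finite structures with $\HH\to\T_k$ for all $k$, and let $g\colon\N\to\N$ be computable and strictly increasing. Then there are finite structures $\A\to\B$ with the following properties.
\begin{enumerate}
\item\label{it:alg}
From an instance $\X$ with $n$ elements one can compute in logspace a linear system $L(\X)$ over $\Q$ and an instance $\X^\circ$ of $\CSP(\HH)$ such that
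\begin{enumerate}
\item if $\X\to\A$, then $L(\X)$ is solvable and $\X^\circ\to\HH$;
\item if $L(\X)$ is solvable and $\X^\circ\to\T_k$ for all $k$ with $g(k)\le n$, then $\X\to\B$.
\end{enumerate}
\item\label{it:hard}
For every sandwich $\C$ for $(\A,\B)$, either $\CSP(\C)$ is $\NP$-hard, or $\C$ has a pp-power $\D$ such that $\HH\to\D\to\T_k$ for all $k$.
\end{enumerate}
\end{theorem}

The proof takes up the rest of this section. Let $R$ be the relation symbol of $\HH$, and let $r$ be its arity.

\subsection*{A Turing machine}
Let $\Omega:=\{0,1\}^{\{1,2,\dots\}}$ and assume $T_k=\{0,\dots,|T_k|-1\}$. Cut each $\omega\in\Omega$ into consecutive blocks, where block $k$ has length $|T_k|-1$. Let $\pi_k(\omega)\in T_k$ be the number of ones in block $k$. The values $\pi_1(\omega),\pi_2(\omega),\dots$ can be prescribed independently. We say that $\bar\omega=(\omega_1,\dots,\omega_r)\in\Omega^r$ \emph{passes test $k$} if
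\[ (\pi_k(\omega_1),\dots,\pi_k(\omega_r))\in R^{\T_k}. \]

Let $M$ be the following deterministic Turing machine. It has one tape with cells $1,2,\dots$, and $r$ read-only tracks of the tape hold an input $\bar\omega\in\Omega^r$. In stage $k=1,2,\dots$ it computes $\T_k$ and $g(k)$, waits for $10g(k)$ steps, and then rejects if $\bar\omega$ fails test $k$. After rejecting it stays idle. We also slow it down: before the head first enters cell $s$, the machine runs a binary counter on cells $1,\dots,s-1$ through all its values. Then:
\begin{enumerate}
\item[(M1)] If $M$ rejects $\bar\omega$ within $10n$ steps, then $\bar\omega$ fails some test $k$ with $g(k)\le n$.
\item[(M2)] For each $k$ there is $\tau_k$ such that $M$ rejects every input that fails test $k$ within $\tau_k$ steps.
\item[(M3)] In $j\ge 2$ steps $M$ visits $O(\log j)$ cells.
\end{enumerate}
Property (M2) holds because the first $k$ stages depend on only finitely many input bits.

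For $i\ge1$ and $j\ge0$ let $\Delta_{\bar\omega}(i,j)$ be the content of cell $i$ at time $j$, including the state if the head is there. Put $\Delta_{\bar\omega}(0,j):=\#$ for a new symbol $\#$. These values lie in a finite set. We call a value \emph{rejecting} if it includes the rejecting state. The value $\Delta_{\bar\omega}(i,0)$ consists of the input bits $\omega_1(i),\dots,\omega_r(i)$, blank work tracks, and the initial state exactly if $i=1$. There is a fixed function $\mu$ such that for all $i\geq 1$ and $j\geq 0$,
\begin{equation}\label{eq:rule}
\Delta_{\bar\omega}(i,j+1)=\mu\bigl(\Delta_{\bar\omega}(i-1,j),\Delta_{\bar\omega}(i,j),\Delta_{\bar\omega}(i+1,j)\bigr).
\end{equation}

\subsection*{The template}
For $u\in\Q$ let $\ell(u):=\lfloor\log_2|u|\rfloor$, with $\ell(0):=-\infty$. Write
\[ u\preceq x \ \text{ if } \ell(u)\le\ell(x),\qquad u\lessdot x \ \text{ if } u\neq0 \text{ and } \ell(x)=\ell(u)+1. \]
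Let
\[ A:=\{0,1\}^3\times H^r,\qquad E:=\Q^3\times\Omega^r. \]
An element of either set has three \emph{numerical} coordinates and $r$ \emph{symbolic} coordinates. For $z=(u,x,y;\bar\omega)\in E$ let
\[ \cell(z):=\begin{cases}\Delta_{\bar\omega}\bigl(\ell(x)-\ell(u),\,\ell(y)-\ell(u)\bigr)&\text{if } u\ne0,\ u\preceq x,\ u\preceq y,\\ \#&\text{otherwise.}\end{cases} \]
The \emph{color} $\chi(z)$ has four components: $\sgn u$, the truth value of $u\preceq x$, the truth value of $u\lessdot x$, and $\cell(z)$. There are finitely many colors.

A \emph{pattern} is a set of conditions on variables $z_1,\dots,z_{40}$, each of one of the following forms:
\begin{enumerate}
\item[(N)] $\alpha=\beta$, $\alpha+\beta=\gamma$ or $\alpha=1$, for numerical coordinates $\alpha,\beta,\gamma$ of the variables, not necessarily distinct;
\item[(S)] $\sigma=\sigma'$, for symbolic coordinates $\sigma,\sigma'$ of the variables;
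\item[(R)] $R(z_i)$.
\end{enumerate}
Our signature has a $40$-ary relation symbol for each of the finitely many patterns. In the structures $\A$ and $\E$ on $A$ and $E$, it denotes the set of tuples that satisfy all conditions of the pattern. Addition is that of $\Q$. In $\A$, the condition $R(z)$ means that the symbolic part of $z$ is in $R^{\HH}$. In $\E$, it means that $\cell(z)$ is not rejecting.

Finally, let $\B:=\chi(\E)$. Its domain is $\chi(E)$, and its relations are the images under $\chi$ of those of $\E$.

\begin{proof}[Proof of Theorem~\ref{thm:combine}\eqref{it:alg}]
Give each element of $\X$ three numerical and $r$ symbolic unknowns. The conditions (N) from all tuples of $\X$ form the system $L(\X)$. To obtain $\X^\circ$, identify symbolic unknowns according to the conditions (S), and add a tuple for each condition (R). The identification can be done in logspace~\cite{Re}. Claim (a) is immediate.

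For (b), choose a maximal nonsingular square submatrix of the coefficient matrix of $L(\X)$, set the remaining unknowns to $0$, and solve by Cramer's rule. Each row of the augmented matrix consists of integers whose absolute values sum to at most $3$. So all determinants involved are integers of absolute value at most $3^{3n}<2^{5n}$. Hence every nonzero entry $u$ of the solution satisfies $|\ell(u)|\le5n$.

Take homomorphisms $h_k\colon\X^\circ\to\T_k$ for all $k$ with $g(k)\le n$. For $v\in X^\circ$ choose $\omega_v\in\Omega$ with $\pi_k(\omega_v)=h_k(v)$ for these $k$, and with all later bits $0$. Together with the solution of $L(\X)$, this gives a map $X\to E$ that satisfies the conditions (N) and (S).

Consider a condition $R(z)$. The symbolic part of $z$ passes all tests $k$ with $g(k)\le n$, and $\cell(z)$ is either $\#$ or an entry of its computation at a time $j\le10n$. By (M1), $\cell(z)$ is not rejecting. Thus $\X\to\E\to\B$.

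Applying (a) and (b) to $\X=\A$ gives $\A\to\B$.
\end{proof}

\subsection*{The pp-power}
Let $J$ be a set with some \emph{designated equations} of the forms $p+q=w$ and $p=1$, where $p,q,w\in J$. We define a structure $\G(J)$ on $J^3\times\{0,\dots,r\}$. The numerical coordinates of $(\bar p,i)$ are the entries of $\bar p$. Its symbolic coordinates are $(1,\dots,r)$ if $i=0$, and $(i,\dots,i)$ otherwise. Equalities between coordinates have their literal meaning. The other conditions (N) hold if they are designated, and $R(\bar p,i)$ holds if $i=0$. As before, each relation consists of the tuples that satisfy its pattern. Let $\G:=\G(\{0,1\})$, where the designated equations are those true in $\Q$.

Now fix a sandwich $\A\xrightarrow{f}\C\to\B$. Let $D$ be the set of functions $\{0,1\}^3\to C$, and let
\[ R^{\D}:=\{(\gamma(\cdot,1),\dots,\gamma(\cdot,r))\ :\ \gamma\colon\G\to\C\}. \]
Then $\D$ is a pp-power of $\C$. For each $(h_1,\dots,h_r)\in R^{\HH}$, replacing every symbolic coordinate $i$ by $h_i$ gives a homomorphism $\G\to\A$. So the map that sends $h\in H$ to the function $\bar a\mapsto f(\bar a;h,\dots,h)$ is a homomorphism $\HH\to\D$.

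To prove~\eqref{it:hard}, we assume that $\D\not\to\T_k$ for some $k$ and show that $\CSP(\C)$ is $\NP$-hard. Since $\T_k$ is finite, compactness gives a finite substructure $\Y$ of $\D$ with $\Y\not\to\T_k$. We may take $\Y$ connected. Then $R^{\Y}$ is nonempty, and every element of $Y$ occurs in one of its tuples. Fix the constants
\[ K:=2\tau_k+2,\qquad m:=2^{K+2},\qquad d:=4m. \]

\subsection*{The reduction}
Let $\Phi$ be an instance of $3$-SAT with variable set $V$. An \emph{event} is a function $\{0,1\}^V\to\{0,1\}$ that depends on at most $d$ variables. Let $S\subseteq V$ with $|S|\le d$. An \emph{$S$-event} is an event that depends only on variables in $S$. For $a\colon S\to\{0,1\}$, the \emph{$S$-atom} $[a]$ is the indicator function of the extensions of $a$.

Let $J$ be the set of events, with the following designated equations:
\begin{itemize}
\item $p=1$, for the constant event $p$ with value $1$;
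\item $p+q=w$, whenever this holds pointwise;
\item $[a]+[a]=[a]$, whenever $a$ makes all literals of some clause false.
\end{itemize}
Let $\X_\Phi$ have the domain $J^3\times(Y\sqcup R^{\Y})$. For $t=(t_1,\dots,t_r)\in R^{\Y}$ define
\[ \iota_t(\bar p,0):=(\bar p,t),\qquad \iota_t(\bar p,i):=(\bar p,t_i)\quad(1\le i\le r). \]
The relations of $\X_\Phi$ are the unions of the images of the relations of $\G(J)$ under the maps $\iota_t$. Since $\Y$ and $d$ are fixed, $\X_\Phi$ can be computed from $\Phi$ in logspace.

\begin{lemma}\label{lem:complete}
If $\Phi$ is satisfiable, then $\X_\Phi\to\C$.
\end{lemma}

\begin{proof}
Evaluation at a satisfying assignment $s$ turns designated equations into true ones, so it induces a homomorphism $\G(J)\to\G$. For each $t\in R^{\Y}$ choose $\gamma_t\colon\G\to\C$ with $\gamma_t(\cdot,i)=t_i$ for $1\le i\le r$. Send $(\bar p,y)$ to $y(\bar p(s))$ for $y\in Y$, and send $(\bar p,t)$ to $\gamma_t(\bar p(s),0)$. The composition of this map with each $\iota_t$ is a homomorphism, so the map itself is one.
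\end{proof}

For the converse, fix a homomorphism $b\colon\X_\Phi\to\B$ and write $b_t:=b\circ\iota_t$.

Consider at most $40$ elements of $\G(J)$, repeated if necessary to form a $40$-tuple, and the pattern of all conditions that this tuple satisfies. By the definition of $\B$, the image of the tuple under $b_t$ is the color of a tuple in $\E$ that satisfies the same pattern. So there are a number $p^*\in\Q$ for each occurring event $p$, and a sequence $\omega_i^*\in\Omega$ for each occurring symbolic coordinate $i$, with the following properties.
\begin{itemize}
\item The numbers $p^*$ satisfy all designated equations among the occurring events.
\item The substitution $p\mapsto p^*$, $i\mapsto\omega^*_i$ turns each chosen element $z$ into some $z^*\in E$ with $\chi(z^*)=b_t(z)$.
\item If $z=(\bar p,0)$, then $\cell(z^*)$ is not rejecting.
\end{itemize}

Applied to two elements, this shows that the first three components of $b_t(\bar p,i)$ do not depend on $i$. Since $\Y$ is connected, they do not depend on $t$ either. We may therefore define $\sgn p$, $p\preceq q$ and $p\lessdot q$ for events $p,q$ by reading the first three components of $b_t(p,q,q,0)$, where we take $q=p$ for the sign.

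Now let $P$ be a set of at most six events. Choose the at most $36$ elements $(p,q,q,0)$ with $p,q\in P$, and up to four more elements with numerical coordinates in $P$. We call the resulting substitution a \emph{valuation} of $P$. It has the three properties above, and for $p,q\in P$ it satisfies
\[ \sgn p=\sgn p^*,\qquad p\preceq q\iff p^*\preceq q^*,\qquad p\lessdot q\iff p^*\lessdot q^*. \]
Different valuations need not agree with each other. Valuations of three events show that $\preceq$ is a total preorder on $J$. We write $\prec$ for its strict part and $\sim$ for its equivalence relation. Note that $p\lessdot q$ implies $p\prec q$ and $\sgn p\neq0$.

\begin{lemma}\label{lem:chain}
There are no events $q_0\lessdot q_1\lessdot\dots\lessdot q_K$.
\end{lemma}

\begin{proof}
Suppose there are. For $t\in R^{\Y}$ and $0\le i,j\le K$, let $c_t(i,j)$ be the last component of $b_t(q_0,q_i,q_j,0)$. None of these values is rejecting.

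For $y\in Y$ and $1\le i\le K$, a valuation shows that the last component of $b(q_0,q_i,q_0,y)$ is the initial content of a tape cell. Let $\omega_y(i)$ be its first input bit. Extend $\omega_y$ by zeros to an element of $\Omega$. Fix $t$ and put $\bar\omega:=(\omega_{t_1},\dots,\omega_{t_r})$. We claim that
\begin{equation}\label{eq:diagram}
c_t(i,j)=\Delta_{\bar\omega}(i,j)\qquad\text{whenever } i+j\le K.
\end{equation}

For $i=0$, a valuation of $\{q_0,q_j\}$ shows that $c_t(0,j)=\#$.

Next let $j=0$ and $i\ge1$. For $1\le\lambda\le r$, take a valuation of $\{q_0,q_1,q_i\}$ with the additional elements $(q_0,q_i,q_0,0)$ and $(q_0,q_i,q_0,\lambda)$. Put $i':=\ell(q_i^*)-\ell(q_0^*)$. Then $i'=1$ if $i=1$, and $i'\ge2$ otherwise. So $c_t(i,0)$ is an initial cell content, and it carries the initial state exactly if $i=1$. Its $\lambda$th input bit is $\omega_\lambda^*(i')$. This is also the first input bit in $b_t(q_0,q_i,q_0,\lambda)$, which is $\omega_{t_\lambda}(i)$. As $\lambda$ was arbitrary, \eqref{eq:diagram} holds for $j=0$.

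Finally, let $i\ge1$ and $i+j+1\le K$. Take a valuation of
\[ \{q_0,q_{i-1},q_i,q_{i+1},q_j,q_{j+1}\} \]
with the four elements that define $c_t(i-1,j)$, $c_t(i,j)$, $c_t(i+1,j)$ and $c_t(i,j+1)$. These four values are then the entries of a single array $\Delta_{\bar\omega^*}$ at positions
\[ (i'-1,j'),\quad (i',j'),\quad (i'+1,j'),\quad (i',j'+1) \]
for some $i'\ge1$ and $j'\ge0$. So they obey the rule~\eqref{eq:rule}, and \eqref{eq:diagram} follows by induction on $j$.

At time $j$ the head is in a cell $i\le j+1$. Hence~\eqref{eq:diagram} shows that $M$ does not reject $\bar\omega$ within $\tau_k$ steps. By (M2), $\bar\omega$ passes test $k$. Since this holds for every $t\in R^{\Y}$, the map $y\mapsto\pi_k(\omega_y)$ is a homomorphism $\Y\to\T_k$. This contradicts the choice of $\Y$.
\end{proof}

Let $p_0$ be a $\preceq$-maximal event. Extend it downwards to a chain
\[ p_L\lessdot\dots\lessdot p_1\lessdot p_0 \]
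such that no event $p$ satisfies $p\lessdot p_L$. By Lemma~\ref{lem:chain} this is possible, and $L<K$. We have $\sgn p_L\ne0$. For $L=0$ this holds because the constant event $1$ has the value $1$ in every valuation. Call an event $p$ \emph{large} if $p_L\preceq p$, and \emph{small} otherwise.

\begin{lemma}\label{lem:gap}
Let $S\subseteq V$ with $|S|\le d$.
\begin{enumerate}
\item\label{it:zero} The zero event is small, and so is every atom $[a]$ such that $a$ falsifies a clause.
\item\label{it:sum} If $p+q=w$ pointwise and two of the events $p,q,w$ are small, then so is the third.
\item\label{it:atom} Every large $S$-event is pointwise at least some large $S$-atom.
\item\label{it:few} There are fewer than $m$ large $S$-atoms.
\end{enumerate}
\end{lemma}

\begin{proof}
For the events $p$ in~\eqref{it:zero}, the equation $p+p=p$ is designated. So a valuation of $\{p,p_L\}$ has $p^*=0\neq p_L^*$.

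For~\eqref{it:sum}, take a valuation of $\{p,q,w,p_L\}$ and put $e:=\ell(p_L^*)$. A small event $x$ among these has $\ell(x^*)<e$. Also $\ell(x^*)\ne e-1$, because $x\lessdot p_L$ fails. Hence $|x^*|<2^{e-1}$. The sum or difference of two such numbers has absolute value less than $2^e$, so the third event is small.

Every $S$-event is a sum of distinct $S$-atoms, and the partial sums are $S$-events. So~\eqref{it:atom} follows from~\eqref{it:zero} and~\eqref{it:sum}.

For~\eqref{it:few}, let $p$ be large, and let $j$ be least with $p_j\preceq p$. Then $p\sim p_j$. For $j=0$ this follows from maximality, and for $j>0$ from a valuation of $\{p,p_j,p_{j-1}\}$. Also $\sgn p\neq0$.

Fix a nonzero sign. We show by induction on $j$ that any family of $S$-events with pairwise disjoint supports, all of this sign and all equivalent to $p_j$, has fewer than $2^{j+1}$ members. If $p,q$ are two members, a valuation shows that $p+q$ has the same sign and that $p_j\lessdot p+q$. For $j=0$ this contradicts the maximality of $p_0$. For $j>0$ it gives $p+q\sim p_{j-1}$. So $2^{j+1}$ members could be paired off to give a family of size $2^j$ for $j-1$, which is impossible.

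Hence the number of large $S$-atoms is less than $2\sum_{j=0}^L2^{j+1}<2^{L+3}\le m$.
\end{proof}

\begin{lemma}\label{lem:decode}
If $\X_\Phi\to\B$, then $\Phi$ is satisfiable.
\end{lemma}

\begin{proof}
We keep the notation above. For $|S|\le d$ let $\nu(S)<m$ be the number of large $S$-atoms.

The large event $p_0$ is an $S_0$-event for some $S_0$ of size at most $d$. So there is a large $S_0$-atom $[a_0]$. For each other large $S_0$-atom, choose a variable on which its assignment differs from $a_0$. These variables form a set $S_1\subseteq S_0$ with $|S_1|\le m-2$. The atom $[a_0|_{S_1}]$ is the sum of $[a_0]$ and some small $S_0$-atoms. By Lemma~\ref{lem:gap}\eqref{it:zero} and~\eqref{it:sum}, it is large. Thus $\nu(S_1)\ge1$.

Starting from $S_1$, add up to three variables at a time, as long as this increases $\nu$. This happens at most $m-2$ times, so all sets considered have size at most $4(m-2)+3\le d$. We arrive at a set $S$ with
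\[ \nu(S)\ge1\quad\text{and}\quad\nu(S\cup U)\le\nu(S)\ \text{ for all } U\subseteq V \text{ with } |U|\le3. \]
By Lemma~\ref{lem:gap}\eqref{it:atom}, the assignment of each large $S$-atom has an extension to $S\cup U$ whose atom is large. By the inequality, it has exactly one.

Fix a large $S$-atom $[a]$, and let $a_U$ be this unique extension of $a$ to $S\cup U$. Let $v\in U$. Again by Lemma~\ref{lem:gap}\eqref{it:atom}, $a_{\{v\}}$ has an extension to $S\cup U$ whose atom is large. That extension must be $a_U$. Hence the assignment $s(v):=a_{\{v\}}(v)$ agrees with $a_U$ on $U$, for every $U$ with $|U|\leq 3$.

If $U$ is the set of variables of a clause, then $a_U$ satisfies the clause by Lemma~\ref{lem:gap}\eqref{it:zero}. So $s$ satisfies $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:combine}\eqref{it:hard}]
We have seen that $\HH\to\D$. Suppose $\D\not\to\T_k$ for some $k$. Since $\C\to\B$, Lemmas~\ref{lem:complete} and~\ref{lem:decode} show that $\Phi$ is satisfiable if and only if $\X_\Phi\to\C$. So $\CSP(\C)$ is $\NP$-hard.
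\end{proof}

\section{P-hard sandwiches}\label{sec:parallel}

For the main result, we let test $k$ consist of $k$ rounds of unit propagation for Horn clauses. Logarithmically many rounds can be done fast in parallel, but all tests together decide a $\PP$-complete problem.

\begin{theorem}\label{thm:main}
There are finite structures $\A\to\B$ such that
\begin{enumerate}
\item\label{it:nc} $\PCSP(\A,\B)$ and its search version are in $\NC^2$;
\item\label{it:phard} $\CSP(\C)$ is $\PP$-hard for every structure $\C$, finite or infinite, with $\A\to\C\to\B$.
\end{enumerate}
In particular, unless $\NC=\PP$, no sandwich for $(\A,\B)$ has its $\CSP$ in $\NC$.
\end{theorem}

\begin{proof}
Let $H:=\{0,1\}$ and $T_k:=\{0,\dots,k+1\}$, with
\begin{align*}
R^{\HH}&:=\{(x,y,z,t,f)\ :\ (x\wedge y)\Rightarrow z,\ t=1,\ f=0\},\\
R^{\T_k}&:=\{(x,y,z,t,f)\ :\ z\le\max(x,y)+1,\ t=0,\ f=k+1\}.
\end{align*}
The map $1\mapsto0$, $0\mapsto k+1$ is a homomorphism $\HH\to\T_k$. The problem $\CSP(\HH)$ is a standard form of Horn satisfiability and is $\PP$-complete~\cite{JL}. Let $\A,\B$ be given by Theorem~\ref{thm:combine} with $g(k):=2^k$.

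Let $\Y$ be an instance of $\CSP(\HH)$. In round $0$, mark all elements that occur in position $t$ of a tuple. In each later round, mark $z$ whenever there is a tuple $(x,y,z,t,f)$ in which $x$ and $y$ are already marked. Let $\rho(v)$ be the first round in which $v$ is marked, or $\infty$ if there is none.

By induction on the rounds, every homomorphism $\Y\to\T_k$ is pointwise at most $\rho$. Also, $\min(\rho,k+1)$ satisfies the first two conditions in $R^{\T_k}$. So $\Y\to\T_k$ if and only if $\rho(v)>k$ for all $v$ that occur in position $f$, and then $\min(\rho,k+1)$ is a homomorphism. Similarly, $\Y\to\HH$ if and only if $\rho(v)=\infty$ for all these $v$. Hence
\begin{equation}\label{eq:limit}
\Y\to\HH\iff\Y\to\T_k\text{ for all }k.
\end{equation}

For~\eqref{it:phard}, we apply Theorem~\ref{thm:combine}\eqref{it:hard}. If $\CSP(\C)$ is $\NP$-hard, then it is $\PP$-hard. Otherwise $\C$ has a pp-power $\D$ with $\HH\to\D\to\T_k$ for all $k$. By~\eqref{eq:limit}, $\CSP(\D)$ and $\CSP(\HH)$ have the same yes-instances. So $\CSP(\HH)$ reduces to $\CSP(\C)$.

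For~\eqref{it:nc}, let $\X$ have $n$ elements. By Theorem~\ref{thm:combine}\eqref{it:alg}, it suffices to test whether $L(\X)$ is solvable and whether $\X^\circ\to\T_k$ for all $k\le\log_2n$. Ranks and determinants of integer matrices can be computed in $\NC^2$, see~\cite{ABO,Co}. So the first test is in $\NC^2$. The second needs at most $\log_2n$ rounds of marking. Each round has depth $O(\log n)$, so this test is in $\NC^2$ as well.

For the search version, we follow the proof of Theorem~\ref{thm:combine}\eqref{it:alg}. A maximal nonsingular submatrix is found by computing, in parallel, the ranks of the initial segments of the rows and of the columns. Cramer's rule then gives the solution of $L(\X)$, its signs and its values of $\ell$ in $\NC^2$. The maps $h_k=\min(\rho,k+1)$ determine the first $O(\log^2n)$ bits of each $\omega_v$, and all later bits are $0$. It remains to compute entries $\Delta_{\bar\omega}(i,j)$ with $i,j\le10n$. By (M3) this can be done in logspace by simulating $M$. So the colors of all elements of $\X$ can be computed in $\NC^2$.
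\end{proof}

The lower bound in~\eqref{it:phard} is attained. Let $\C$ be defined like $\A$, with $\Q^3$ in place of $\{0,1\}^3$. Then $\X\to\C$ if and only if $L(\X)$ is solvable and $\X^\circ\to\HH$. So $\CSP(\C)$ is tractable. Clearly $\A\to\C$, and $\C\to\B$ by Theorem~\ref{thm:combine}\eqref{it:alg} and compactness.

\section{$\omega$-categorical sandwiches}\label{sec:omega}

A countable structure is \emph{$\omega$-categorical} if its automorphism group has finitely many orbits on $k$-tuples for every $k$. This includes all finite structures. Such structures are the usual candidates for well-behaved infinite sandwiches~\cite{Ba,Mo,PRSSW}. We show that, for a suitable template, a tractable sandwich of this kind would give a surprisingly fast algorithm.

For a prime $q$, consider pairs $(W,y)$ with $W\in\Z_q^{n\times N}$, $y\in\Z_q^n$ and $N\le n$. Call such a pair \emph{satisfiable} if $y=Ws+e$ for some $s\in\Z_q^N$ and $e\in\{0,1\}^n$. Call $W$ \emph{$k$-dependent} if some $k$ of its rows, with distinct indices, sum to zero.

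\begin{theorem}\label{thm:omega}
There are finite structures $\A\to\B$ such that $\PCSP(\A,\B)$ is tractable and the following holds. If $(\A,\B)$ has an $\omega$-categorical sandwich with tractable $\CSP$, then there is a constant $c$ such that, for every $k\geq1$ and all sufficiently large primes $q$, some algorithm with running time $O(n^c)$
\begin{enumerate}
\item accepts every satisfiable pair $(W,y)$, and
\item for each $k$-dependent $W$, rejects $(W,y)$ for at least half of all $y$.
\end{enumerate}
\end{theorem}

The point is that the exponent $c$ does not depend on $k$. The implied constant, and the lower bound on $q$, may do so.

\begin{proof}
Let $\HH$ on $\{0,1\}$ and $\T_q$ on $\Z_q$, for $q=1,2,\dots$, have the relation
\[ \{(x,y,z,t)\ :\ x+y=z,\ t=1\}, \]
with addition in $\Z$ and in $\Z_q$, respectively. Let $\A,\B$ be given by Theorem~\ref{thm:combine} with $g(q):=q$. Linear systems over $\Q$ and over $\Z_q$ for $q\le n$ can be solved in polynomial time. So $\PCSP(\A,\B)$ is tractable.

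Suppose $\C$ is an $\omega$-categorical sandwich with tractable $\CSP$. Then there is a structure $\D$ such that $\CSP(\D)$ is tractable, $\HH\to\D\to\T_q$ for all $q$, and the automorphism group of $\D$ has a finite number $o_k$ of orbits on $k$-tuples for each $k$. Indeed, if $\PP=\NP$, we take $\D=\HH$. Otherwise we take the pp-power from Theorem~\ref{thm:combine}\eqref{it:hard}.

We encode $(W,y)$ as an instance $\Y(W,y)$ whose elements include $e_1,\dots,e_n$. View the entries of $W$ and $y$ as integers in $\{0,\dots,q-1\}$, and write each $s_j$ as a sum of $q-1$ new variables. Replace the $i$th congruence by the equation
\[ \sum_jW_{ij}s_j+e_i+(q-y_i)\cdot1=q\,(u_{i,1}+\dots+u_{i,qN+2}) \]
with new variables $u_{i,j}$. Here $1$ is a variable that we put in position $t$ of every tuple.

After expanding the coefficients, this equation has the form $\sum_\alpha a_\alpha=\sum_\beta b_\beta$, with $O(q^2n)$ not necessarily distinct variables on each side. Replace it by the equations
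\[ \sum_\beta w_{\alpha\beta}=a_\alpha,\qquad\sum_\alpha w_{\alpha\beta}=b_\beta \]
with new variables $w_{\alpha\beta}$. Express each of these by the relation $x+y=z$, using new variables for the partial sums. The new equations imply the old one in every abelian group. Conversely, a $0/1$-solution of the old equation extends to a $0/1$-solution of the new ones, by matching the ones on the left with the ones on the right.

Thus $\Y(W,y)$ has $O(q^4n^3)$ tuples. It maps to $\HH$ if $(W,y)$ is satisfiable. Every homomorphism from it to $\T_q$ yields a solution of $Ws+e=y$ over $\Z_q$.

The algorithm accepts if $\Y(W,y)\to\D$. The exponent of its running time depends only on $\D$, and it accepts all satisfiable pairs.

Now suppose that the rows of $W$ indexed by a $k$-element set $I$ sum to zero. Fix a homomorphism $\theta\colon\D\to\T_q$. If $h\colon\Y(W,y)\to\D$ is a homomorphism and $\alpha$ is an automorphism of $\D$, then $\theta\circ\alpha\circ h$ is a homomorphism to $\T_q$. Hence
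\[ \sum_{i\in I}y_i=\sum_{i\in I}\theta(\alpha(h(e_i))). \]
So the orbit of $(h(e_i))_{i\in I}$ determines $\sum_{i\in I}y_i$. This sum therefore takes at most $o_k$ values on the accepted vectors $y$. For $q\ge2o_k$, at most half of all $y$ are accepted.
\end{proof}

Fix $0<\delta<1/2$ and put $N:=\lceil n^{1-\delta}\rceil$. A \emph{$k$-planted} matrix is obtained from a uniformly random $W\in\Z_q^{n\times N}$ by choosing $k$ rows at random and replacing one of them by the negative of the sum of the others. Consider the following two hypotheses.
\begin{enumerate}
\item[(H1)] For all sufficiently large primes $q$, no polynomial-time algorithm accepts all satisfiable pairs and, for all large $n$, rejects at least a quarter of all pairs.
\item[(H2)] For every $c$ there is $k$ such that, for infinitely many primes $q$, every randomized algorithm with running time $O(n^c)$ distinguishes $k$-planted from uniform matrices only with advantage $o(1)$.
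\end{enumerate}
Hypothesis (H1) is a refutation version of learning with binary errors, a problem studied with other parameters in~\cite{MP}. The linearization algorithm of Arora and Ge~\cite{AG} runs in polynomial time when $n$ is of order $N^2$, whereas here $n=o(N^2)$. Hypothesis (H2) is a high-dimensional version of the hardness of planted $k$-SUM~\cite{ASSVV}. Both are unproved, and we do not know how to derive them from $\PP\ne\NP$ or from other worst-case assumptions. The idea of combining a planted sparse dependency with a noisy codeword comes from the cryptosystems in~\cite{Al,ABW}.

\begin{corollary}\label{cor:omega}
If \textup{(H1)} and \textup{(H2)} both hold for some $\delta$, then there are finite $\A,\B$ such that $\PCSP(\A,\B)$ is tractable but $\CSP(\C)$ is not tractable for any $\omega$-categorical sandwich $\C$.
\end{corollary}

\begin{proof}
Otherwise take $c$ from Theorem~\ref{thm:omega}. We may assume that $c\ge2$. Choose $k$ and a sufficiently large prime $q$ as in (H2). For uniform $y$, the algorithm from the theorem rejects with probability at least $1/2$ when $W$ is $k$-planted. By (H2), it rejects with probability at least $1/2-o(1)$ when $W$ is uniform. This contradicts (H1).
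\end{proof}

\section{Uniform sandwiches}\label{sec:uniform}

Let $\T_1,\T_2,\dots$ be a computable sequence of finite structures with $\HH\to\T_k$ for all $k$. Call it \emph{uniformly tractable} over $\HH$ if one algorithm, given $k$ and $\X$, solves $\PCSP(\HH,\T_k)$ in time $f(k)\|\X\|^c$. Here $f$ is computable, $c$ is a constant, and $\|\X\|$ is the length of the encoding of $\X$.

\begin{theorem}\label{thm:uniform}
The following are equivalent.
\begin{enumerate}
\item\label{it:conj} Every tractable $\PCSP$ with a finite template has a sandwich with tractable $\CSP$.
\item\label{it:unif} For every finite $\HH$ and every uniformly tractable sequence $\T_1,\T_2,\dots$ over $\HH$, there is a single $\D$ with tractable $\CSP$ such that $\HH\to\D\to\T_k$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Constant sequences show that~\eqref{it:unif} implies~\eqref{it:conj}. For the converse we may assume $\PP\ne\NP$, since otherwise $\D=\HH$ works.

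We first reduce to a single relation. Symbols that are empty in $\HH$ can be dropped and interpreted as empty in $\D$. If none remain, the claim is trivial. Otherwise replace the remaining relations, in $\HH$ and in each $\T_k$, by their Cartesian product. This preserves uniform tractability. Given a suitable $\D$ for the product relation, its projections to the factors define a suitable structure in the original signature.

Now choose a strictly increasing $g\ge f$ such that $g(k)$ can be computed in time polynomial in $g(k)$. Let $\A,\B$ be given by Theorem~\ref{thm:combine}. For an instance $\X$ with $n$ elements, the at most $n$ tests with $g(k)\le n$ take polynomial time in total. So $\PCSP(\A,\B)$ is tractable. By~\eqref{it:conj} it has a sandwich $\C$ with tractable $\CSP$. This $\CSP$ is not $\NP$-hard, so Theorem~\ref{thm:combine}\eqref{it:hard} provides $\D$.
\end{proof}

A \emph{Maltsev polymorphism} of $\T$ is a homomorphism $\varphi\colon\T^3\to\T$ that satisfies $\varphi(x,y,y)=\varphi(y,y,x)=x$. Affine structures have the Maltsev polymorphism $x-y+z$.

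\begin{corollary}\label{cor:maltsev}
Suppose that every tractable $\PCSP$ with a finite template has a sandwich with tractable $\CSP$. Then for every finite $\HH$ there is a structure $\D$ with tractable $\CSP$ such that $\HH\to\D\to\T$ for every finite $\T$ that has a Maltsev polymorphism and satisfies $\HH\to\T$.
\end{corollary}

\begin{proof}
These structures $\T$ can be enumerated effectively, each with a Maltsev polymorphism. Given that polymorphism, $\CSP(\T)$ can be solved in time polynomial in $|T|$ and in the size of the instance with its relations listed; see~\cite{BD}, or~\cite[Theorem~4.7]{Lag} for an explicit bound. So the enumeration is uniformly tractable, and Theorem~\ref{thm:uniform} applies.
\end{proof}

For comparison, it was recently shown that the singleton version of level $|T|/2$ of the affine integer programming hierarchy solves $\CSP(\T)$ for each such $\T$~\cite[Corollary~2.13]{Univ}. That level grows with $\T$, whereas the structure $\D$ above would depend only on $\HH$.

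\section{Summary}

We constructed a finite template whose $\PCSP$ is in $\NC^2$ and all of whose sandwiches are $\PP$-hard. So sandwiches do not capture the parallel complexity of promise problems, unless $\NC=\PP$. For polynomial time, we ruled out $\omega$-categorical sandwiches for a tractable template under the hypotheses (H1) and (H2). We did not decide the case of arbitrary sandwiches. By Theorem~\ref{thm:uniform}, it is equivalent to the following.

\begin{problem}
Is there a uniformly tractable sequence $\T_1,\T_2,\dots$ over some finite $\HH$ such that no $\D$ with $\HH\to\D\to\T_k$ for all $k$ has a tractable $\CSP$?
\end{problem}

Our construction uses elements with several coordinates, and we do not know whether that is necessary.

\begin{problem}
Does Theorem~\ref{thm:main} hold for Boolean $\A$ and $\B$?
\end{problem}

\end{document}
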